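\documentclass[10pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Em}{\mathcal{E}}
\newcommand{\Bm}{\mathcal{B}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Am}{\mathcal{A}}
\newcommand{\dens}{\varsigma}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Ergodic Costs in a Small Window Determine a Diffusion\\ up to Coordinates, Conjugation and Time Reversal}
\author{Claude}
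\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exit rate of a diffusion from a bounded domain is the optimal cost of an ergodic control problem. It is unchanged when the generator is conjugated by a positive function or replaced by a weighted adjoint. We prove a local converse for smooth nondegenerate diffusions in smooth bounded domains of dimension $d\ge2$. The optimal costs for running costs supported in one arbitrarily small open set determine the whole domain and the generator, up to these two operations and a change of coordinates. This localizes a theorem of Donsker and Varadhan. The main step is that the killed transition density on the small set determines the generator everywhere, up to coordinates and conjugation. We assume no reversibility, analyticity, geometric control or convexity. The proof uses a heat kernel that intertwines two diffusions and a Carleman estimate for the ultrahyperbolic equation that it satisfies.
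\end{abstract}

\section{Introduction}

Let $X$ be a diffusion with generator $\Lm$, killed when it leaves a bounded domain $G\subset\mathbb R^d$. Started from its quasistationary distribution, it survives for an exponential time whose rate $\lambda$ is the principal Dirichlet eigenvalue of $-\Lm$. Budhiraja, Dupuis, Nyquist and Wu \cite{BDNW} identify $\lambda$ with the optimal cost of an ergodic control problem for $\Lm$. They show that it is also the optimal cost for each of the weighted adjoints $\Lm^*_\dens f=\dens^{-1}\Lm^*(\dens f)$, $\dens>0$. These problems give only two optimally controlled processes, $Y$ and $Z$, and each is the time reversal of the other.

The coincidence persists when a running cost $V$ is added. The common optimal cost $\lambda(V)$ is then the extinction rate under additional killing at rate $V$. Donsker and Varadhan \cite{DV} proved that conjugation and passage to the adjoint are the only such coincidences, provided that the eigenvalues are known for potentials placed throughout the state space. There are versions for nonlocal operators \cite{DT} and for finite chains \cite{Pem}, where the question is one about principal minors \cite{Loe}. In all of these results the data probe every part of the state space.

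The purpose of this paper is to show that one arbitrarily small window $W\subset G$ is enough. For smooth elliptic operators on smooth bounded domains with $d\ge2$, the numbers $\lambda(V)$ with $V$ supported in $W$ determine $G$ and $\Lm$, up to a change of coordinates and the transformations above (Theorem \ref{thm:cost}). Equivalently, they determine $\lambda$ and, up to coordinates, the unordered pair $\{Y,Z\}$. We deduce this from the statement that the killed transition density on $W\times W$ determines the diffusion (Theorem \ref{thm:kernel}). One consequence is that a failure of detailed balance anywhere in $G$ is visible in every window.

Theorem \ref{thm:kernel} is an interior form of Gel'fand's inverse problem. For selfadjoint operators that problem is solved by the boundary control method of Belishev and Kurylev \cite{BK}, together with Tataru's theorem \cite{Tat}; see \cite{HLOS} for interior data. The method computes the $L^2$ norms of waves from the data, and this step fails for a nonreversible diffusion. To our knowledge, earlier results for smooth nonselfadjoint operators with $d\ge3$ need geometric hypotheses. Examples are the condition that every ray meets the observation set \cite{KL} and the existence of a convex foliation \cite{KOP,KKLO}. In the plane, complex analytic methods are also available \cite{IUY}. We need no hypothesis of this kind, and the diffusion matrix is among the unknowns.

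The proof starts from two operators with the same data. Null controllability gives a kernel $K_t(x,y)$ that solves the backward equation of one operator in $x$ and the forward equation of the other in $y$. It is a regularized transformation operator, in the spirit of Gel'fand and Levitan. A priori it may grow like $e^{C/t}$ as $t\to0$. Near the edge of the region where the operators are known to agree, we bound it by $\exp[(R(x)-\frac12\operatorname{dist}(x,y)^2)/4t]$ and then drive $R$ to zero. A maximum principle first gives $R=o(\delta^2)$, where $\delta$ is the distance to the known region. A Carleman estimate then improves $R$ and the difference of the coefficients together.

Several ingredients are borrowed. The use of two commuting equations is modelled on Hartogs' theory of separately analytic functions, and the maximum principle is a form of H\"ormander's commutator argument \cite{Hor}. Continuing Green's functions, and using solutions as coordinates, are familiar devices for the Calder\'on problem \cite{LU,LLS}. Our results concern uniqueness only, and we prove no stability estimate.

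Section \ref{sec:results} contains the assumptions and results. Section \ref{sec:proofs} reduces them to a local statement, Proposition \ref{prop:local}, which is proved in Section \ref{sec:local}.

\subsection{Notation}

A domain is a connected open set, and smooth means $\mathcal C^\infty$. We write $\spr$ for the spectral radius and $\sigma_\pm=\max(\pm\sigma,0)$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants. Metrics, Hessians and dot products are extended bilinearly to complex vectors. Thus $\xi^2=\xi\cdot\xi$ and $|\xi|^2=\xi\cdot\bar\xi$. A subscript $x$ or $y$ on an operator indicates the variable in which it acts.

\section{Assumptions and Main Results}\label{sec:results}

We consider pairs $(G,\Lm)$ with
\[
\Lm f=\tfrac12\operatorname{tr}[aD^2f]+b\cdot Df-cf
\]
and Dirichlet boundary conditions.

\begin{assumption}\label{ass}
$G\subset\mathbb R^d$ is a bounded domain with smooth boundary, and $d\ge2$. The coefficients $a,b,c$ are real and smooth on $\bar G$, and $a$ is symmetric and positive definite on $\bar G$.
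\end{assumption}

Let $\Lm^*$ be the formal adjoint with respect to Lebesgue measure. For smooth $\dens>0$ on $G$, put
\[
\Lm_\dens f\doteq\dens^{-1}\Lm(\dens f),\qquad \Lm^*_\dens f\doteq\dens^{-1}\Lm^*(\dens f).
\]
Let $\lambda(V)$ be the principal eigenvalue of $-\Lm+V$. As in \cite{BDNW}, it is the least long run average of $\frac12\|u\|^2+c+V$ over controls $u$ that keep the state in $G$.

Let $\psi$ and $\varphi$ be the positive eigenfunctions of $-\Lm$ and $-\Lm^*$. The two optimally controlled processes $Y$ and $Z$ have generators $\Lm_\psi+\lambda(0)$ and $\Lm^*_\varphi+\lambda(0)$. They are recurrent in $G$, with invariant density proportional to $\varphi\psi$; see \cite{BDNW} and \cite[Chapter 4]{Pin}.

Let $g=(a/2)^{-1}$ be the associated Riemannian metric, so that $\Lm-\Delta_g$ has order at most one. We write $p_t(x,y)$ for the kernel of $e^{t\Lm}$ and $\Lm^\dagger$ for the adjoint, both with respect to Riemannian volume. The next theorem lists the known facts that we use.

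\begin{theorem}\label{thm:known}
Under Assumption \ref{ass} the following hold.
\begin{enumerate}
\item \textup{(\cite{FI,FG})} For every nonempty open $W\subset G$ there is $C$ such that, for $0<T\le1$,
\[
\|e^{T\Lm}f\|_{L^2(G)}^2\le e^{C/T}\int_0^T\|e^{t\Lm}f\|_{L^2(W)}^2\,dt .
\]
Dually, $e^{T\Lm}f=\int_0^Te^{(T-t)\Lm}v(t)\,dt$ for some $v$ supported in $(0,T)\times W$ with $\|v\|_{L^2}\le e^{C/T}\|f\|_{L^2}$.
\item \textup{(\cite{Hor,Miz})} Let $U\subset G$ be a domain and $U'\subset U$ a nonempty open set. A solution of $\partial_tu=\Lm u$ on $(0,T)\times U$ that vanishes on $(0,T)\times U'$ is zero. In particular, a solution of $\Lm u=\alpha u$ on $U$ that vanishes on $U'$ is zero.
\item \textup{(The heat parametrix, \cite[Chapter 2]{BGV})} Each point of $G$ has a neighborhood $D$ such that, on $(0,1]\times D\times D$,
\[
|\nabla^jp_t(x,y)|\le C_jt^{-(d+j)/2}\exp(-\operatorname{dist}_g(x,y)^2/5t),\qquad j\ge0 .
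\]
\item \textup{(The elliptic parametrix)} For large $\alpha$, the Green's function $N$ of $\alpha-\Lm$ is positive and smooth off the diagonal. Locally uniformly in $G$, as $|x-y|\to0$, we have $N(x,y)\asymp\Gamma(|x-y|)$ and $N(x,y)/N(y,x)\to1$. Here $\Gamma(\varepsilon)=\varepsilon^{2-d}$ if $d\ge3$, and $\Gamma(\varepsilon)=\log(1/\varepsilon)$ if $d=2$.
\end{enumerate}
\end{theorem}

\subsection{Two Inverse Problems}

Let $(G_1,\Lm_1)$ and $(G_2,\Lm_2)$ be two pairs, and let $W\subset G_1\cap G_2$ be a nonempty domain. The coefficients are not assumed to agree on $W$. We say that a diffeomorphism $F:G_2\to G_1$ \emph{carries $\Lm_2$ to} an operator $\mathcal M$ if $\Lm_2(f\circ F)=(\mathcal Mf)\circ F$ for all smooth $f$.

\begin{theorem}\label{thm:cost}
Suppose that both pairs satisfy Assumption \ref{ass}. The following are equivalent.
\begin{enumerate}
\item $\lambda_1(V)=\lambda_2(V)$ for all $V\in\mathcal C_c^\infty(W)$ with $0\le V\le1$.
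\item Some diffeomorphism $F:G_2\to G_1$, equal to the identity on $W$, carries $\Lm_2$ to $(\Lm_1)_\dens$ or to $(\Lm_1)^*_\dens$, for some smooth $\dens>0$ on $G_1$.
\item $\lambda_1(0)=\lambda_2(0)$, and for some diffeomorphism $F:G_2\to G_1$, equal to the identity on $W$, the diffusion $F(Y_2)$ has the generator of $Y_1$ or that of $Z_1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:kernel}
Suppose that both pairs satisfy Assumption \ref{ass}, and that
\begin{equation}\label{eq:data}
1_We^{t\Lm_1}1_W=1_We^{t\Lm_2}1_W\quad\text{for all }t>0 .
\end{equation}
Then some diffeomorphism $F:G_2\to G_1$, equal to the identity on $W$, carries $\Lm_2$ to $(\Lm_1)_\dens$, where $\dens>0$ is smooth and equals $1$ on $W$. If $c_1=c_2=0$, then $\dens\equiv1$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption \ref{ass} the following hold.
\begin{enumerate}
\item If $a_1$ and $a_2$ are restrictions of one smooth positive definite matrix function on $\mathbb R^d$, then in both theorems $F$ is the identity and $G_1=G_2$.
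\item Suppose that $\pi(x)p_t(x,y)=\pi(y)p_t(y,x)$ for all $t>0$ and $x,y\in W$, where $\pi>0$ is smooth on $W$. Then $\Lm$ is reversible on all of $G$, that is, $\Lm=\Lm^*_\dens$ for some smooth $\dens>0$.
\end{enumerate}
\end{corollary}

\section{Proofs}\label{sec:proofs}

We will repeatedly use the fact that two local isometries of a connected manifold coincide if they agree on an open set.

\subsection{Proofs of Theorem \ref{thm:cost} and Corollary \ref{cor}}

In this subsection we assume Theorem \ref{thm:kernel}.

The principal eigenvalue is the limit of those of an exhausting sequence of smooth subdomains \cite[Chapter 4]{Pin}. On each subdomain it is invariant under the transformations in statement 2. Thus 2 implies 1. The formulas for the generators show that 3 implies 2.

If $F$ carries $\Lm_2$ to $(\Lm_1)_\dens$, then $F(Y_2)$ has generator $(\Lm_1)_u+\lambda_1(0)$, where $u=\dens\cdot(\psi_2\circ F^{-1})$. Hence $u/\psi_1$ is a positive harmonic function for the recurrent process $Y_1$, and so is constant. The adjoint case is the same. Thus 2 implies 3.

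Now assume statement 1. Since $s\mapsto\lambda_i(sV)$ is real analytic, $\lambda_1(-v)=\lambda_2(-v)$ for all $0\le v\in\mathcal C_c^\infty(W)$. Fix a large $\alpha$, and let $N^i$ be the Green's function of $\alpha-\Lm_i$ with respect to Lebesgue measure. We have $\spr(N^iv)<1$ if and only if $\alpha+\lambda_i(-v)>0$. By scaling,
\begin{equation}\label{eq:spr}
\spr(N^1v)=\spr(N^2v),\qquad 0\le v\in\mathcal C_c^\infty(W).
\end{equation}

\emph{Step 1: point potentials.} Let $x_1,\dots,x_n\in W$ be distinct. Put $N^i_{jk}=N^i(x_j,x_k)$ for $j\ne k$, and $N^i_{jj}=0$. We claim that there are $q_k>0$ with
\begin{equation}\label{eq:matrix}
\spr[N^1_{jk}\theta_k]=\spr[N^2_{jk}q_k\theta_k]\quad\text{for all }\theta_1,\dots,\theta_n\ge0 .
\end{equation}
Let $v_k$ be a multiple of a standard bump of radius $\varepsilon$ at $x_k$, normalized by $\spr(N^iv_k)=1$. Part 4 of Theorem \ref{thm:known} gives $\int v_k\asymp1/\Gamma(\varepsilon)$.

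Let $f>0$ solve $f=N^i(v_kf)$ on $\supp v_k$. Then $\inf f\ge C^{-1}\Gamma(\varepsilon)\int v_kf$. Splitting the integral at a small fixed multiple of $\varepsilon$ from the diagonal gives $\sup f\le\frac12\sup f+C\Gamma(\varepsilon)\int v_kf$. So $\sup f\le C\inf f$, and the Markov kernel $N^i(x,y)v_k(y)f(y)/f(x)$ satisfies Doeblin's condition uniformly in $\varepsilon$. Therefore, uniformly for $0\le s<1$,
\[
T^i_k(s)\doteq\sum_{l\ge0}s^{l+1}\int v_k\,(N^iv_k)^l1=\frac{\tau^i_k}{1-s}+O(\tau^i_k),\qquad\text{where }\tau^i_k\asymp1/\Gamma(\varepsilon).
\]
Along a sequence $\varepsilon\to0$, the ratio $\tau_k^2/\tau_k^1$ tends to some $q_k>0$. Given $\theta_k>0$, take $s_k=1-\tau^1_k/\theta_k$ and $v=\sum_ks_kv_k$. Then $T^1_k(s_k)\to\theta_k$ and $T^2_k(s_k)\to q_k\theta_k$.

The series $\sum_l\int v\,(N^iv)^l1$ converges exactly when $\spr(N^iv)<1$. Expand it, and group consecutive factors that have the same index $k$. Between distinct bumps, $N^i=(1+o(1))N^i_{jk}$. So for small $\varepsilon$ the series converges if the corresponding matrix in \eqref{eq:matrix} has spectral radius below $1$, and diverges if it is above $1$. Now \eqref{eq:spr}, homogeneity and continuity give \eqref{eq:matrix}.

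\emph{Step 2: orientation.} Taking only two $\theta_k$ nonzero gives $N^1_{jk}N^1_{kj}=q_jq_kN^2_{jk}N^2_{kj}$. Any three points determine their $q_k$ through these equations. Hence $q_k=q(x_k)$ for one smooth function $q>0$ on $W$, whenever $n\ge3$. Put $\tilde N(x,y)=N^2(x,y)q(y)$. The functions
\[
\phi_+(x,y)=\log\frac{N^1(x,y)}{\tilde N(x,y)},\qquad \phi_-(x,y)=\log\frac{N^1(x,y)}{\tilde N(y,x)}
\]
are antisymmetric. Let $\omega_\pm(x,y,z)=\phi_\pm(x,y)+\phi_\pm(y,z)+\phi_\pm(z,x)$.

For three points, the characteristic polynomials of the matrices in \eqref{eq:matrix} have a common root and differ at most in their constant terms. So they are equal. The products around the two oriented triangles thus have the same sum and the same product for $N^1$ as for $\tilde N$. This means that $\omega_+\omega_-=0$.

We claim that one of $\omega_\pm(\cdot,\cdot,y)$ vanishes on $W'\times W'$, for some ball $W'\subset W$ and some $y\notin W'$. This is clear if $\omega_-\equiv0$. Otherwise choose $y,z$ with $\omega_-(\cdot,y,z)\not\equiv0$. This function tends to zero at $y$, and $W\setminus\{y,z\}$ is connected. So there is a ball $W'$ on which both it and its gradient are nonzero. For either sign,
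\[
\omega_\pm(x,x',y)-\omega_\pm(x,x',z)=\omega_\pm(x',y,z)-\omega_\pm(x,y,z).
\]
On $W'\times W'$ the right side vanishes for $\omega_+$, and it is nonzero on a dense set for $\omega_-$. On that set one of $\omega_-(x,x',y)$ and $\omega_-(x,x',z)$ is nonzero, so $\omega_+(x,x',y)=\omega_+(x,x',z)=0$. The claim follows by continuity.

Thus, after possibly replacing $\Lm_2$ by $\Lm_2^*$, there is a smooth $u>0$ with
\[
N^1(x,x')=u(x)N^2(x,x')q(x')/u(x'),\qquad x,x'\in W'.
\]

\emph{Step 3: varying $\alpha$.} Applying the last identity to $(\alpha-\Lm_1)f$ with $f\in\mathcal C_c^\infty(W')$ gives
\[
q\,(\alpha-\Lm_1)=\alpha-(\Lm_2)_{1/u}\quad\text{on }W'.
\]
We may take $W'$ from a countable base, so the same ball and the same alternative occur for uncountably many $\alpha$. For these $\alpha$, the second order terms show that $q$ does not depend on $\alpha$. The first order terms show the same for $D\log u$. The terms of order zero then give $q=1$. In particular $a_1=a_2$ on $W'$.

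Shrink $W'$ and extend $u$ to a smooth positive function on $\bar G_2$. By analyticity in $\alpha$ and uniqueness of Laplace transforms, $\Lm_1$ and $(\Lm_2)_{1/u}$ satisfy \eqref{eq:data} on $W'$. Theorem \ref{thm:kernel} gives statement 2, after taking adjoints if necessary, with $F$ equal to the identity on $W'$.

The same argument applies in every ball of $W$, so $a_1=a_2$ on a dense subset of $W$, and hence on $W$. Since $F$ is an isometry, it is the identity on $W$. This proves Theorem \ref{thm:cost}.

Part 1 of the corollary holds because $F$ and the inclusion $G_2\subset\mathbb R^d$ are local isometries that agree on $W$. For part 2, shrink $W$ and choose a smooth $\dens_0>0$ on $\bar G$ with $\dens_0\,dx=\pi\,d\mathrm{vol}_g$ on $W$. Then $\Lm$ and $\Lm^*_{\dens_0}$ satisfy \eqref{eq:data}. By part 1, $\Lm^*_{\dens_0}=\Lm_{\dens_1}$ for some $\dens_1$, and we take $\dens=\dens_0/\dens_1$. \hfill\qed

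\subsection{A mixed heat kernel}

Assume \eqref{eq:data}. Then $\Lm_1=\Lm_2$ on $W$.

\begin{lemma}\label{lem:mixed}
There is a smooth real function $K$ on $(0,\infty)\times G_2\times G_1$ such that
\begin{equation}\label{eq:K}
\partial_tK=\Lm_{2,x}K=\Lm^\dagger_{1,y}K,\qquad |K_t(x,y)|\le e^{C/t}\ \text{ for }t\le1 .
\end{equation}
Moreover, $K=p^1$ when $x\in W$, and $K=p^2$ when $y\in W$.
\end{lemma}

\begin{proof}
For $f\in L^2(G_1)$, take $v$ from part 1 of Theorem \ref{thm:known} for $\Lm_1$. Set $U_Tf=\int_0^Te^{(T-t)\Lm_2}v(t)\,dt$. By \eqref{eq:data},
\[
e^{s\Lm_2}U_Tf=e^{(s+T)\Lm_1}f\quad\text{on }W,\text{ for all }s\ge0 .
\]
By unique continuation, this property characterizes $U_Tf$. It follows that $U_T$ is linear, that $\|U_T\|\le e^{C/T}$ for $T\le1$, and that $U_{T+s}=e^{s\Lm_2}U_T=U_Te^{s\Lm_1}$, which also defines $U_T$ for $T>1$. The characterization also gives $U_Tf=e^{T\Lm_2}f$ when $f$ is supported in $W$. The kernel of $U_t=e^{t\Lm_2/3}U_{t/3}e^{t\Lm_1/3}$ has the stated properties.
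\end{proof}

From now on $r=r(x,y)$ denotes distance for $g_1$.

\begin{proposition}\label{prop:local}
Let $D$ be a strongly convex $g_1$-ball with $\bar D\subset G_1$, on which part 3 of Theorem \ref{thm:known} holds for $p^1$. Let $B$ be a strongly convex $g_1$-ball with $\bar B\subset D$. Let $\Lm_2$ be an elliptic operator with smooth real coefficients on $\bar D$ that equals $\Lm_1$ on $B$. Assume the following.
\begin{enumerate}
\item A smooth real function $K$ satisfies \eqref{eq:K} on $(0,1]\times D\times D$. It equals $p^1$ when $x\in B$, and $|K|\le Ct^{-d/2}e^{-r^2/8t}$ when $y\in B$.
\item There are finitely many pairs $(u_1^j,u_2^j)$, $j=0,1,\dots$, with $\Lm_iu_i^j=\alpha_ju_i^j$ on $D$ and $u_1^j=u_2^j$ on $B$. For $j\le d$ we have $u_1^j=u_2^j$ on all of $D$. At each point of $D$, the $1$-jets of $u_1^0,\dots,u_1^d$ form a basis, and the $2$-jets of all the $u_1^j$ span the space of $2$-jets.
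\end{enumerate}
Then $\Lm_1=\Lm_2$ on a strictly larger ball concentric with $B$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:kernel}}

Call $(\Omega,F,\gamma)$ a \emph{match} if $\Omega$ is a domain with $W\subset\Omega\subset G_2$, the map $F:\Omega\to G_1$ is a local diffeomorphism, $\gamma>0$ is smooth, $F=\mathrm{id}$ and $\gamma=1$ on $W$, and
\[
\Lm_2[\gamma\,(f\circ F)]=\gamma\,(\Lm_1f)\circ F\quad\text{for all smooth }f.
\]
Then $F$ is a local isometry, and the same relation holds for $\Lm_i^\dagger$ with $1/\gamma$ in place of $\gamma$. Unique continuation in $x$ from $W$ gives
\begin{equation}\label{eq:match}
K_t(x,y)=\gamma(x)p^1_t(Fx,y),\qquad K_t(x',Fx)=\gamma(x)p^2_t(x',x)
\end{equation}
for $x\in\Omega$, $y\in G_1$ and $x'\in G_2$. Letting $t\to0$ in the first identity recovers $Fx$ and $\gamma(x)$ from $K$. Hence matches agree on overlaps, and their union is a maximal match $(\Omega,F,\gamma)$.

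Suppose that $\Omega\ne G_2$. Choose a small $g_2$-ball $B\subset\Omega$ whose boundary contains a point $x_*\in G_2\setminus\Omega$. Since $F$ is Lipschitz on $B$, it has a limit $y_*\in\bar G_1$ at $x_*$. For $o\in W$, \eqref{eq:match} gives
\[
p^2_t(x,o)=\gamma(x)p^1_t(Fx,o),\qquad p^2_t(x,o)\,p^2_t(o,x)=p^1_t(Fx,o)\,p^1_t(o,Fx).
\]
The second identity shows that $y_*\notin\partial G_1$. The first then shows that $\gamma|_B$ has a finite positive limit at $x_*$. By the second identity in \eqref{eq:match}, $F$ is injective. As it is the identity on $W$, we have $y_*\notin W$.

Consider the pairs $u_i=(\alpha-\Lm_i)^{-1}f$, with $\alpha$ large and $f\in\mathcal C_c^\infty(W)$. They satisfy $u_2=\gamma\,(u_1\circ F)$ on $\Omega$. They solve $\Lm_2u_2=\alpha u_2$ near $x_*$ and $\Lm_1u_1=\alpha u_1$ near $y_*$.

We claim that the $2$-jets of the $u_1$ at $y_*$ span all $2$-jets. Let $T$ be a distribution of order at most two, supported at $y_*$, that annihilates them. Then $(\alpha-\Lm_1^\dagger)^{-1}T$ vanishes on $W$, and hence on the connected set $G_1\setminus\{y_*\}$. By ellipticity it has order zero. So $T$ is a multiple of $(\alpha-\Lm_1^\dagger)\delta_{y_*}$ for every large $\alpha$, which forces $T=0$.

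Choose pairs $(u_1^j,u_2^j)$ with $u_i^0>0$ whose jets at $y_*$ are as required in Proposition \ref{prop:local}. Put $\Theta_i=(u_i^j/u_i^0)_{j=1}^d$. Near $x_*$, define
\[
\tilde F=\Theta_1^{-1}\circ\Theta_2,\qquad\tilde\gamma=u_2^0/(u_1^0\circ\tilde F).
\]
These are smooth, and they agree with $F$ and $\gamma$ on $B$ near $x_*$. In particular the derivative of $\tilde F$ at $x_*$ is an isometry, so $\tilde F$ is a diffeomorphism near $x_*$.

Transport $(\Lm_2)_{\tilde\gamma}$, $K/\tilde\gamma(x)$ and $u_2^j/\tilde\gamma$ by $\tilde F$ to a small ball $D$ about $y_*$. Replace $B$ by a much smaller ball that is internally tangent to it at $x_*$. By \eqref{eq:match} and the Gaussian bound for $p^2$, all the hypotheses of Proposition \ref{prop:local} hold. So $(\tilde F,\tilde\gamma)$ intertwines the operators on a connected neighborhood of $\bar B$. By unique continuation from $B$, it satisfies the first identity in \eqref{eq:match} there. It therefore agrees with $(F,\gamma)$ on the overlap, which contradicts maximality.

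Thus $\Omega=G_2$. Exchanging the two pairs gives a local isometry $G_1\to G_2$. Both compositions are the identity on $W$, and hence everywhere. So $F$ is a diffeomorphism, and we take $\dens=1/(\gamma\circ F^{-1})$. If $c_1=c_2=0$, then $\Lm_1\dens=0$, and $\dens\equiv1$ by unique continuation. \hfill\qed

\section{Proof of Proposition \ref{prop:local}}\label{sec:local}

Let $\delta(x)$ be the signed distance from $\partial B$, negative in $B$. Let $m(x)$ be the largest absolute value at $x$ of the coefficients of $\Lm_1-\Lm_2$ and their first derivatives. Since these coefficients vanish on $B$,
\begin{equation}\label{eq:flat}
m\le C_j\delta_+^j\quad\text{for every }j .
\end{equation}
Unless stated otherwise, gradients and dot products refer to $g_1$. We identify $T_y$ with $T_x$ by parallel transport, so that $\nabla_yr^2=-\nabla_xr^2$. Hessians on $D\times D$ refer to the product of the connections of $g_2$ in $x$ and $g_1$ in $y$. The second variation formula gives
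\begin{equation}\label{eq:hess}
\Hess(r^2/2)(v,\bar v)=|v_x-v_y|^2+O\big((r^2+m(x))|v|^2\big),\qquad v=(v_x,v_y).
\end{equation}
Throughout, $r_1>0$ is so small that $\{\delta\le2r_1\}\subset D$.

\subsection{A maximum principle}

Define
\[
h(x,y)\doteq\limsup_{t\to0,\ (x',y')\to(x,y)}4t\log|K_t(x',y')| .
\]
This function is upper semicontinuous and bounded above. If $\theta$ is continuous and $h<\theta$ on a compact set, then $K=O(e^{\theta/4t})$ there. The same holds for the derivatives of $K$, by interior estimates for $2\partial_tK=(\Lm_{2,x}+\Lm_{1,y}^\dagger)K$. By hypothesis,
\begin{equation}\label{eq:cross}
h\le-\tfrac45r^2\ \text{ on }B\times D,\qquad h\le-\tfrac12r^2\ \text{ on }D\times B .
\end{equation}

\begin{lemma}\label{lem:touch}
Let $\theta$ be smooth, with $h\le\theta$ near $(x,y)$ and $h(x,y)=\theta(x,y)$. Then there are complex tangent vectors $\xi$ at $x$ and $\zeta$ at $y$ such that
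\[
\re\xi=\tfrac12\nabla_x^{g_2}\theta,\qquad\re\zeta=\tfrac12\nabla_y\theta,\qquad g_2(\xi,\xi)=\zeta^2,\qquad\re\zeta^2=-\theta .
\]
Moreover, for all $\gamma_1,\gamma_2\in\mathbb C$, with $\gamma=\gamma_1+\gamma_2$ and $v=(\gamma_1\xi,\gamma_2\zeta)$,
\begin{equation}\label{eq:levi}
2\theta|\gamma|^2+2\re\big(\bar\gamma\,d\theta(v)\big)+\Hess\theta(v,\bar v)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\hbar\to0$ run through a sequence of times along which the $\limsup$ defining $h(x,y)$ is attained. Use normal coordinates for $g_2$ at $x$ and for $g_1$ at $y$. Put $\phi=\theta/4t+|(t,x',y')-(1,x,y)|^4$, and let $\chi$ be a cutoff to a small neighborhood of $(1,x,y)$. By interior estimates, the $L^2$ norm of $\chi e^{-\phi/\hbar}K_{\hbar t}$ is at least $e^{-o(1)/\hbar}$. Let $w$ be this function divided by its norm. Outside any neighborhood of $(1,x,y)$, $w$ and its derivatives are exponentially small. Hence $P_1w$ and $P_2w$ are exponentially small, where
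\[
P_1=e^{-\phi/\hbar}(\hbar\partial_t-\hbar^2\Lm_{2,x})e^{\phi/\hbar},\qquad P_2=e^{-\phi/\hbar}(\hbar\partial_t-\hbar^2\Lm_{1,y}^\dagger)e^{\phi/\hbar}.
\]

The real part of $\langle(P_1+P_2)w,w\rangle$ bounds $\hbar\nabla_{x,y}w$ in $L^2$. The equation then bounds $\hbar\partial_tw$ in $L^2_tH_\hbar^{-1}$. So no mass escapes to infinite frequency, and a subsequence has a semiclassical defect measure $\nu$ of mass one \cite[Chapter 5]{Zwo}. It lies over $(1,x,y)$, in the common zero set of the two principal symbols.

Take a point of $\supp\nu$ with spatial frequencies $(\xi',\zeta')$. Set $\xi=2(\phi_x+i\xi')$ and $\zeta=2(\phi_y+i\zeta')$. The vanishing of the symbols gives the stated equations.

Let $P=\gamma_1P_1+\gamma_2P_2$ and $w'=\mathrm{Op}_\hbar(f)w$, where $f$ is a real compactly supported symbol. Then $Pw'=O(\hbar)$, and
\[
0\le\|P^*w'\|^2=\|Pw'\|^2+\langle[P,P^*]w',w'\rangle .
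\]
Over $(1,x,y)$, the principal symbol of $\hbar^{-1}[P,P^*]$ is $2\phi''(V,\bar V)$, where $V=\gamma\partial_t-v$. Thus $\int f^2\phi''(V,\bar V)\,d\nu\ge0$ for every $f$, and so $\phi''(V,\bar V)\ge0$ on $\supp\nu$. This is \eqref{eq:levi}.
\end{proof}

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item $h\le-\frac45r^2$ on $\bar B\times D$.
\item As $\eta\to0$, $\ \sup\{h+\frac12r^2:\ \delta(x)\le\eta,\ r\le r_1\}\le o(\eta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Suppose that $h+\frac45r^2>0$ at $(x_0,y_0)$, where $\delta(x_0)=0$. On a compact neighborhood of this point, intersected with $\{\delta(x)\ge-k^{-3}\}$, maximize
\[
h+\tfrac45r^2-C_1|(x,y)-(x_0,y_0)|^2-f(\delta(x)),\qquad f(\delta)=k\sqrt{\delta+k^{-3}} .
\]
Take $C_1$ large and fixed, and let $k\to\infty$. The maximum is positive. By \eqref{eq:cross} it is attained at an interior point with $0\le\delta\le Ck^{-2}$. There $f'\to\infty$ and $-f''/f'\to\infty$.

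Apply Lemma \ref{lem:touch} with $(\gamma_1,\gamma_2)=(1,0)$. The value of $\theta$ is bounded, so $|\xi|\le Cf'$ and $|d\delta(\xi)|\ge f'/C$. The left side of \eqref{eq:levi} is then at most $Cf'^3+C^{-1}f''f'^2$. This is negative for large $k$, a contradiction.

\emph{Part 2.} Fix $\kappa'>0$. For small $\tau>0$, let $\rho(u)=\kappa'u+(u/\tau)^{1+\tau}$. It suffices to show that, for some $\tau$,
\begin{equation}\label{eq:slide}
h+\tfrac12r^2\le\rho(\delta(x)+s)^2\quad\text{on }\{0\le\delta(x)\le\tau,\ r\le r_1\}
\end{equation}
holds with $s=0$. By part 1 and semicontinuity, the left side is at most $o(1)$ as $\tau\to0$, and it is negative where $r=r_1$. Since $\rho(\tau)\ge1$, \eqref{eq:slide} holds for $s=\tau$.

Suppose that the least admissible $s$ is positive along a sequence $\tau\to0$. For that $s$, equality holds at some $(x,y)$. By the preceding remarks, part 1 and \eqref{eq:cross},
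\[
0<\delta(x)<\tau,\qquad r<r_1,\qquad y\notin B,\qquad\rho\to0,
\]
where $\rho$ is evaluated at $u=\delta(x)+s$. Note also that
\[
\rho'\ge\kappa',\qquad\rho\rho''\le\tau\rho'^2,\qquad u\rho'\le(1+\tau)\rho .
\]

Apply Lemma \ref{lem:touch} to $\theta=\rho^2-r^2/2$. The equations for $\zeta$ give $|\zeta|=\rho$ and $r\le2\rho$. Divide $\xi$ and $\zeta$ by $\rho$, and replace $\xi$ by $g_1^{-1}g_2\xi$, which changes it by $o(|\xi|)$. Put
\[
\mathbf n=2\rho'\nabla\delta,\qquad z=\nabla_x(r^2/2)/\rho,\qquad S=\xi+\zeta,\qquad q=S\cdot\zeta,\qquad\omega=\mathbf n\cdot\xi .
\]
Then $|\zeta|=1$, $z=\zeta+\bar\zeta$ and $\mathbf n=S+\bar S$. In particular $|S|\ge\kappa'$. The equation $\xi^2=\zeta^2+o(|S|^2)$ gives
\begin{equation}\label{eq:Sq}
S^2=2q+o(|S|^2),\qquad\omega=q+|S|^2-\bar S\cdot\zeta+o(|S|^2).
\end{equation}

Choose $\gamma_1=1$ and $\gamma=q-\omega=O(|S|^2)$. By \eqref{eq:hess}, the left side of \eqref{eq:levi}, divided by $\rho^2$, is at most
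\[
2|\gamma|^2+2\re(\bar\gamma\omega)+\tfrac12|\omega|^2-|S+\gamma\bar\zeta|^2+o(|S|^4).
\]
Substituting the value of $\gamma$, we obtain
\begin{equation}\label{eq:cs}
\tfrac12|\omega-2q|^2+\big(|S|^2-|q|^2\big)\le o(|S|^4).
\end{equation}
Both terms on the left are nonnegative. If $|S|\to\infty$ along a subsequence, then $\omega-2q\sim|S|^2$ by \eqref{eq:Sq}, contradicting \eqref{eq:cs}. So we may pass to a limit in which all the errors vanish.

In the limit, equality in the Cauchy--Schwarz inequality gives $S=q\bar\zeta$. Then \eqref{eq:Sq} gives $q\bar\zeta^2=2$, so $|q|\ge2$ and $\bar S\cdot\zeta=2$. The equation $\omega=2q$ becomes $q=|q|^2-2$, whence $q=2$. Thus $\zeta$ is a real unit vector, $\mathbf n=4\zeta$ and $z=2\zeta$.

Consequently $\rho'\to2$, and so $\delta(x)\le u\le(\frac12+o(1))\rho$. Since $y=\exp_x(-\rho z)$, we get $\delta(y)=\delta(x)-(2+o(1))\rho<0$. This contradicts $y\notin B$.
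\end{proof}

\subsection{A Carleman estimate}

Fix a smooth function $l>0$ with $l'<0$, such that $l(\sigma)=-\sigma$ for $\sigma\le-1$ and $l(\sigma)=1/\sigma$ for $\sigma\ge2$. Let $f'/f=l$, with $f(\sigma)=\sigma$ for $\sigma\ge2$. Then
\begin{equation}\label{eq:f}
f(\sigma)\asymp\sigma_++e^{-\sigma_-^2/2}.
\end{equation}
For small $\kappa,\eta>0$, $A\ge1/\eta$ and $s\in[0,\eta]$, define on the shell $\Sigma=\{0\le\delta\le4\eta\}$
\[
\sigma=A(\delta(x)-s),\qquad R=R_{A,s}=\kappa^2A^{-2}f(\sigma)^2,\qquad\ell=\nabla\log R,\qquad\epsilon_0=-\iota\,l'(\sigma)/l(\sigma)^2 .
\]
The constant $\iota\in(0,\frac12]$ is chosen so that $\epsilon_0\le\frac14$. Note that $\epsilon_0\asymp(1+\sigma_-^2)^{-1}$. Direct differentiation gives
\begin{equation}\label{eq:R}
\Hess\log R\le-\epsilon_0\,\ell\otimes\ell+C|\ell|g_1,\qquad|\ell|^{-1}\le C\eta\epsilon_0,\qquad|\ell|\sqrt R=2\kappa f'\le C\kappa\epsilon_0 .
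\end{equation}
It also gives $|\nabla^jQ|\le C_jQ|\ell|^j$ for $Q=R,|\ell|,\epsilon_0$. The constants do not depend on $A,s,\kappa,\eta$.

We allow $A$ to depend on time. Fix $\bar A\ge1/\eta$ and put $t_0=\bar A^{-8}$. A smooth function $A:(0,t_0]\to[1/\eta,\bar A]$ is called \emph{slow} if $|t\partial_t\log Q|\le\kappa\epsilon_0$ on $\Sigma$ for the same three functions $Q$. This holds whenever $\sup|tA'(t)|$ is small enough.

For a constant $n_0\ge1$, put
\[
\phi=\Phi-\frac{r^2}{8t},\qquad\Phi=\frac R{4t}+n_0\log R .
\]
Integrals written without a measure are over $(0,t_0]\times D\times D$, with respect to $t^{d/2-1}\,dt\,d\mathrm{vol}_{g_2}(x)\,d\mathrm{vol}_{g_1}(y)$.

\begin{lemma}\label{lem:carleman}
There are positive constants $n_0,\kappa,r_1,\eta_0,C$ with the following property. Let $\eta\le\eta_0$, let $A(\cdot)$ be slow, and suppose that $m\le R$ on $(0,t_0]\times\Sigma$. Let $v$ be smooth, real and supported in $\{x\in\Sigma,\ r\le r_1\}$. Suppose that $w=e^{-\phi}v$ and its derivatives decay exponentially in $1/t$ as $t\to0$. Then
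\[
\int w^2\le CJ,\qquad J\doteq\int te^{-2\phi}\Big(|(\Lm_{2,x}-\Lm_{1,y}^\dagger)v|^2+|(\partial_t-\Lm^\dagger_{1,y})v|^2\Big).
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $n_0,\kappa,r_1,\eta,\bar A,s$. Write $w_x,w_y$ for the two gradients of $w$, and set
\begin{gather*}
n=\frac R{4t}+n_0,\qquad\Lambda=\frac nt,\qquad\xi=\nabla\Phi=n\ell,\qquad\zeta=\nabla_y\phi,\qquad\Xi=w_x+w_y,\\
\beta=\frac{|\zeta|^2}\Lambda=\frac{r^2}{16nt},\qquad k=\frac{|\xi|}{\sqrt\Lambda}=|\ell|\sqrt{nt},\qquad\epsilon=\epsilon_0+\frac{n_0}{4n}\le\frac12 .
\end{gather*}
Then $\nabla_x\phi=\xi-\zeta$. We have $|\ell|/\epsilon_0\le C\bar A^4\eta^3$ and $t\le\bar A^{-8}$. So, if $\eta_0$ is small in terms of $n_0$ and $\kappa$, \eqref{eq:R} gives $k\le C\kappa\epsilon_0$. We may assume that $k\le1\le|\ell|$. Also
\begin{equation}\label{eq:small}
m\le4k^2|\ell|^{-2},\qquad r^2=16\beta k^2|\ell|^{-2}.
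\end{equation}

Errors will be measured by
\[
\Gm=|\Xi|^2+|\xi|^2(1+\beta)^2w^2+k^2(1+\beta)|w_y|^2 .
\]
The quantity $\Tm=|w_x|^2+|w_y|^2+\Lambda(1+\beta)w^2$ satisfies $k^2\Tm\le C\Gm$. We call a term \emph{negligible} if it is $O((n^{-1}+(\kappa+\eta)\epsilon_0)\Gm)$, and we write $\Nm$ for the integral of any such term. In particular $k\Gm$, $|\ell|^{-1}\Gm$, $m\Tm$ and $t\Tm$ are negligible.

\emph{Step 1: the commutator.} The operator $\Box=\Delta_{g_2,x}-\Delta_{g_1,y}$ is the Laplacian of the indefinite metric $\mathsf g=g_2\oplus(-g_1)$. Write $\nabla^{\mathsf g}$ for its gradient. Then $e^{-\phi}\Box e^\phi=\Sm+\Am$, where
\[
\Sm=\Box+\mathsf g(d\phi,d\phi),\qquad\Am=2\nabla^{\mathsf g}\phi+\Box\phi .
\]
Integration by parts at fixed $t$ gives the usual identity
\[
2\int t\,\Sm w\,\Am w=\int\Big[-4t\Hess\phi(\nabla^{\mathsf g}w,\nabla^{\mathsf g}w)-4t\Hess\phi(\nabla^{\mathsf g}\phi,\nabla^{\mathsf g}\phi)\,w^2+t\,(\Box^2\phi)\,w^2\Big].
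\]
Up to a relative error $O(m)$ in the first component, $\nabla^{\mathsf g}w=(w_x,-w_y)$ and $\nabla^{\mathsf g}\phi=(\xi-\zeta,-\zeta)$. Also $-4t\Hess\phi=\Hess(r^2/2)-4t\Hess\Phi$.

By \eqref{eq:hess} and \eqref{eq:small}, the term $\Hess(r^2/2)$ contributes at least $(1-Cr^2)|\Xi|^2+|\xi|^2w^2$, up to a negligible term. By \eqref{eq:R}, for any vector $V$,
\[
4t\Hess\Phi(V,V)\le\frac{4(1-\epsilon)}\Lambda(\xi\cdot V_x)^2+\frac{Ck^2}{|\ell|}|V_x|^2 .
\]
The last term contributes $O(\Gm/|\ell|)$. In the first, replacing $V_x$ by $-w_y$ and by $-\zeta$ respectively costs $O(k\Gm)$.

Next, $t\Box^2\phi=O(1+nt|\ell|^4)=O(|\xi|^2/n^2)$, so this term is negligible. The lower order terms of $\Lm_{2,x}-\Lm_{1,y}^\dagger$ contribute $O(t\Tm)$. Therefore
\begin{equation}\label{eq:step1}
\int\Big[t|\Sm w|^2+t|\Am w|^2+(1-Cr^2)|\Xi|^2+|\xi|^2w^2-(1-\epsilon)\Bm\Big]\le CJ+\Nm,
\end{equation}
where
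\[
\Bm=\frac4\Lambda\big[(\xi\cdot w_y)^2+(\xi\cdot\zeta)^2w^2\big].
\]

\emph{Step 2: the negative term.} Let $\chi=\chi(\beta)\in[0,1]$ be smooth, equal to $1$ for $\beta\le2$ and to $0$ for $\beta\ge3$. Where $\beta\le3$, \eqref{eq:hess} gives $\Box r^2=O(nt)$, so $\Box\phi=O(n|\ell|^2)$. The definition of $\Am$ then gives
\[
\xi\cdot w_y=-\zeta\cdot\Xi-\tfrac12\Am w+O(k\sqrt{\Lambda\Gm}).
\]
Since $|\xi\cdot w_y|\le\sqrt{\Lambda\Gm}$ and $t\Lambda=n$, on this set
\begin{equation}\label{eq:A}
\frac4\Lambda(\xi\cdot w_y)^2\le-\frac4\Lambda(\xi\cdot w_y)(\zeta\cdot\Xi)+t|\Am w|^2+C(n^{-1}+k)\Gm .
\end{equation}

Now let $\mu=2(1-\epsilon)\chi\,\xi\cdot\zeta/\Lambda=\frac14(1-\epsilon)\chi\,\ell\cdot\nabla_xr^2$. In the coordinates $(x,z)$ with $z=x-y$,
\[
|\partial_x^i\partial_z^j\mu|\le Ck|\ell|^i(nt)^{-j/2},\qquad i+j\le2 .
\]
In these coordinates the coefficients of $\partial_z^2$ in $\Box$ are $O(r+m)$, which is $O(\sqrt{nt})$ on $\supp\mu$. Hence $\Box\mu=O(|\ell|^2)=O(|\xi|^2/n^2)$. Integration by parts gives
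\[
\int\mu w\,\Sm w=\int\Big(\mu\big[\mathsf g(d\phi,d\phi)w^2-\mathsf g(dw,dw)\big]+\tfrac12(\Box\mu)w^2\Big).
\]
The square bracket equals $(|\xi|^2-2\xi\cdot\zeta)w^2-|\Xi|^2+2\,\Xi\cdot w_y+O(m\Tm)$. Since $\mu=O(k)$ and $\mu^2/t=O(|\xi|^2/n)$, we obtain
\begin{equation}\label{eq:S}
\int(1-\epsilon)\chi\frac4\Lambda(\xi\cdot\zeta)^2w^2\le\int\Big[(1-\epsilon)\chi\frac4\Lambda(\xi\cdot\zeta)(\Xi\cdot w_y)+t|\Sm w|^2\Big]+\Nm .
\end{equation}

Put $\Em=k^2|w_y|^2+|\xi|^2(\beta-1)w^2$. The main terms on the right of \eqref{eq:A} and \eqref{eq:S} combine to give
\[
\frac4\Lambda\langle\xi\wedge\Xi,\zeta\wedge w_y\rangle\le4k\sqrt\beta\,|\Xi||w_y|\le|\Xi|^2+4\beta k^2|w_y|^2\le|\Xi|^2+|\xi|^2w^2+4\beta\Em .
\]
The last step uses $4\beta(1-\beta)\le1$. Where $\beta\ge2$ we have directly $\Bm\le4k^2|w_y|^2+4\beta|\xi|^2w^2\le4\beta\Em$. Therefore
\begin{equation}\label{eq:step2}
\int(1-\epsilon)\Bm\le\int\Big[(1-\epsilon)\big(\chi|\Xi|^2+|\xi|^2w^2+4\beta\Em\big)+t|\Sm w|^2+t|\Am w|^2\Big]+\Nm .
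\end{equation}

\emph{Step 3: the heat equation.} We claim that
\begin{equation}\label{eq:step3}
\int\omega\beta^j\Em\le CJ+\Nm\qquad\text{for }\omega\in\{\epsilon,1-\epsilon\}\text{ and }j\in\{0,1\}.
\end{equation}
Multiply $e^{-\phi}(\partial_t-\Delta_{g_1,y})v$ by $\mu_1w$, where $\mu_1=\omega k^2\beta^j$, and integrate by parts. The boundary term at $t_0$ is nonnegative, and we drop it. The main term is $\mu_1[\,|w_y|^2+(\phi_t-|\zeta|^2)w^2]$. Because $A$ is slow,
\[
\phi_t-|\zeta|^2=-\frac R{4t^2}+n\,\partial_t\log R+|\zeta|^2\ge\Lambda(\beta-1-\kappa\epsilon_0).
\]
So the main term is at least $\omega\beta^j\Em$, up to a negligible term.

The terms involving $\partial_t\mu_1$, $\mu_1/t$, $\Delta_y\mu_1$ and $\zeta\cdot\nabla_y\mu_1$ are $O(k^2(1+\beta)w^2/t)=O(\Gm/n)$. The lower order terms of $\Lm_1^\dagger$ contribute $O(\Gm/\sqrt\Lambda)=O(k\Gm)$. Finally,
\[
\mu_1|w|\,e^{-\phi}|(\partial_t-\Lm^\dagger_{1,y})v|\le\Gm/n+te^{-2\phi}|(\partial_t-\Lm^\dagger_{1,y})v|^2 .
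\]
This proves \eqref{eq:step3}.

\emph{Step 4: absorption.} Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} gives
\[
\int\Big[\epsilon\big(|\Xi|^2+|\xi|^2w^2\big)+\big(\tfrac12(1-\chi)-Cr^2\big)|\Xi|^2\Big]\le CJ+\Nm .
\]
Where $\beta\le3$, the term $Cr^2|\Xi|^2$ is negligible by \eqref{eq:small}. Elsewhere it is at most $\frac12(1-\chi)|\Xi|^2$, if $r_1$ is small. Also $\Gm\le4(|\Xi|^2+|\xi|^2w^2)+2(1+\beta)\Em$. Using \eqref{eq:step3} once more, we find
\[
\int\Big(\epsilon_0+\frac{n_0}{4n}\Big)\Gm\le CJ+C\int\Big((\kappa+\eta)\epsilon_0+\frac1n\Big)\Gm .
\]
Choose $n_0$ large, $\kappa$ small, and then $\eta_0$ small. The last integral is absorbed by the left side. Since $\frac{n_0}{4n}\Gm\ge\frac14w^2$, the lemma follows.
\end{proof}

\subsection{Completion of the proof}

Fix $n_0,\kappa,r_1$ as in Lemma \ref{lem:carleman}, and put $n_1=n_0+\frac12$. Let $\chi_1\in\mathcal C_c^\infty(D)$ equal $1$ on $\{\delta\le2r_1\}$. By Lemma \ref{lem:cone}, semicontinuity and \eqref{eq:flat}, we can fix a small $\eta\le\min(\eta_0,r_1/4)$ such that, whenever $\delta(x)\le4\eta$,
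\begin{align}
h&<\tfrac12\kappa^2\eta^2f(-1)^2-\tfrac12r^2&&\text{if }r\le r_1,\label{eq:near}\\
h&<-\tfrac34r^2&&\text{if }r\ge r_1/2\text{ and }y\in\supp\chi_1,\label{eq:far}\\
m&\le(\kappa\delta_+/2)^{2n_1}.\label{eq:start}
\end{align}
By \eqref{eq:f}, $R_{A',s}\ge C^{-1}R_{A,s}$ for $1/\eta\le A'\le A$. Since $R_{A,s}\le C\eta^2$, we may also take $\eta$ so small that
\begin{equation}\label{eq:mono}
R_{A,s}^{\,n_1}\le R_{A',s}\quad\text{on }\Sigma\text{ for }1/\eta\le A'\le A .
\end{equation}

From now on the positive constants $c,C$ may depend on all these choices, but not on $A$ or $s$. Let $H=K-p^1$. Consider the statement
\[
\mathrm P(A,s):\qquad m\le R_{A,s}^{\,n_1}\quad\text{on }\Sigma .
\]

\emph{Step 1: the kernel controls the coefficients.} For $\delta(x)<4\eta$, put
\[
I(t,x)=e^{-\alpha_jt}\int_DK_t(x,y)\chi_1(y)u_1^j(y)\,d\mathrm{vol}_{g_1}(y).
\]
By \eqref{eq:K} and \eqref{eq:far},
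\[
(\Lm_2-\alpha_j)I=\partial_tI=e^{-\alpha_jt}\int_DK_t\,[\Lm_1,\chi_1]u_1^j\,d\mathrm{vol}_{g_1}=O(e^{-c/t}).
\]
So $I(0+,\cdot)$ exists and solves $(\Lm_2-\alpha_j)I=0$. It equals $u_2^j$ on $B$, and hence on $\{\delta<4\eta\}$. The same computation with $p^1$ in place of $K$ gives $u_1^j$. Thus
\[
\int_DH_t(x,\cdot)\,\chi_1u_1^j\,d\mathrm{vol}_{g_1}=e^{\alpha_jt}(u_2^j-u_1^j)(x)+O(e^{-c/t}).
\]
For $j\le d$ the first term on the right is zero. We may therefore subtract from $u_1^j$ the combination of $u_1^0,\dots,u_1^d$ that has the same $1$-jet at $x$. The remainder is $O(r^2)$. By \eqref{eq:far} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:moment}
|u_2^j-u_1^j|(x)\le Ct\,M(t,x)+Ce^{-c/t},\qquad M^2\doteq t^{d/2}\int_{r\le r_1/2}H^2e^{r^2/4t}\,d\mathrm{vol}_{g_1}(y).
\end{equation}
Moreover $(\Lm_1-\Lm_2)u_1^j=(\Lm_2-\alpha_j)(u_2^j-u_1^j)$, and the $2$-jets of the $u_1^j$ span. Hence
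\begin{equation}\label{eq:jets}
m(x)\le C\sum_j\sum_{i\le3}|\nabla^i(u_2^j-u_1^j)(x)| .
\end{equation}

\emph{Step 2: a gain in the exponent.} We claim that, for large $A$ and $s\in[0,\eta]$, the statement $\mathrm P(A,s)$ implies
\begin{equation}\label{eq:gain}
m\le CR_{A,s}^{\,n_1+1/4}\quad\text{on }\Sigma'\doteq\{x\in\Sigma:R_{A,s}(x)\le A^{-8}\}.
\end{equation}
Take $\bar A=A$. Choose a slow function $A(t)$ that equals $A$ for $t\ge\frac12\min_\Sigma R_{A,s}$ and equals $1/\eta$ near $t=0$. This is possible because $\int_0dt/t=\infty$. Write $R(t)=R_{A(t),s}$. By \eqref{eq:mono}, $m\le R(t)$.

Let $v$ be the product of $H$ with two fixed cutoffs. The first equals $1$ on $\{\delta(x)\le3\eta\}$ and is supported in $\{\delta(x)<4\eta\}$. The second equals $1$ on $\{r\le r_1/2\}$ and is supported in $\{r<r_1\}$. Since $H=0$ for $x\in B$, the support of $v$ is as in Lemma \ref{lem:carleman}. Near $t=0$ we have $R(t)\ge\kappa^2\eta^2f(-1)^2$, so \eqref{eq:near} gives the decay required there.

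We now bound $J$. The equations for $H$ are
\[
(\partial_t-\Lm^\dagger_{1,y})H=0,\qquad(\Lm_{2,x}-\Lm^\dagger_{1,y})H=(\Lm_1-\Lm_2)_x\,p^1=O\big(m\,t^{-d/2-1}e^{-r^2/5t}\big).
\]
Since $R(t)\ge C^{-1}R_{A,s}$, this source contributes at most
\[
C\int_\Sigma m^2\int_0^{t_0}t^{-2}R(t)^{-2n_0}e^{-R(t)/2t}\,dt\,dx\le C\int_\Sigma m^2R_{A,s}^{-2n_1}\,dx\le C .
\]
Where the first cutoff is differentiated, $R(t)\ge4\kappa^2\eta^2$, and we use \eqref{eq:near} with $f(-1)\le2$. Where the second is differentiated, we use \eqref{eq:far}. In both places
\[
e^{-\phi}(|H|+|\nabla H|)\le CR(t)^{-n_0}e^{-c/t}\le Ce^{CA^2-c/t}.
\]
As $t\le A^{-8}$, these contributions are bounded too. So $J\le C$, and Lemma \ref{lem:carleman} gives $\int w^2\le C$.

For large $A$ we have $\Sigma'\subset\{\delta\le3\eta\}$. Restrict the integral to $x\in\Sigma'$ and $\frac12R_{A,s}(x)\le t\le R_{A,s}(x)$, where $R(t)=R_{A,s}$. By \eqref{eq:moment},
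\[
\int_{\Sigma'}|u_2^j-u_1^j|^2R_{A,s}^{-2n_1-1}\,dx\le C .
\]
Let $x\in\Sigma'$. Since $R_{A,s}$ increases with $\delta$, the $L^2$ norm of $u_2^j-u_1^j$ on the ball $\{\delta\le\delta(x)\}$ is at most $CR_{A,s}(x)^{n_1+1/2}$. This difference is a fixed smooth function. Interpolation with a high $\mathcal C^k$ norm therefore bounds its $\mathcal C^3$ norm on the same ball by $CR_{A,s}(x)^{n_1+1/4}$. Together with \eqref{eq:jets}, this proves \eqref{eq:gain}.

\emph{Step 3: iteration.} Define $\vartheta>1$ by $\vartheta^2n_1=n_1+\frac18$, and let $\varepsilon(A)=\sqrt{\log A}/A$. We claim that, for large $A$ and $4\varepsilon(A)\le s\le\eta$,
\begin{equation}\label{eq:induct}
\mathrm P(A,s)\ \text{ implies }\ \mathrm P(\vartheta A,\,s-4\varepsilon(A)).
\end{equation}
Write $R$ and $R'$ for the old and new functions. If $\delta\ge s-3\varepsilon(A)$, then
\[
\sqrt{R'}=\kappa(\delta-s+4\varepsilon(A))\ge\kappa\max(2/A,\,\delta-s)\ge\sqrt R,
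\]
so $m\le R'^{\,n_1}$. If $\delta\le s-3\varepsilon(A)$, then \eqref{eq:f} gives $R\le A^{-8}$ and $R'\ge R_{\vartheta A,s}\ge cR^{\vartheta^2}$. By \eqref{eq:gain},
\[
m\le CR^{1/8}R'^{\,n_1}\le CA^{-1}R'^{\,n_1}\le R'^{\,n_1}.
\]
This proves \eqref{eq:induct}.

There is a constant $C_\vartheta$ with $\sum_{j\ge0}4\varepsilon(\vartheta^jA_0)\le C_\vartheta\,\varepsilon(A_0)$ for all large $A_0$. Put $s_0=2C_\vartheta\,\varepsilon(A_0)$. We check $\mathrm P(A_0,s_0)$ for large $A_0$. Where $\delta\ge2s_0$, we have $R_{A_0,s_0}\ge(\kappa\delta/2)^2$, and \eqref{eq:start} applies. Where $0\le\delta\le2s_0$, \eqref{eq:f} gives $R_{A_0,s_0}\ge cA_0^{-2-4C_\vartheta^2}$. There, by \eqref{eq:flat}, $m$ decays faster than every power of $A_0$. So $\mathrm P(A_0,s_0)$ holds.

Fix such an $A_0$. By \eqref{eq:induct}, $\mathrm P(\vartheta^jA_0,s_j)$ holds for every $j$, with $s_j\ge s_0/2$. As $j\to\infty$, the functions $R_{\vartheta^jA_0,s_j}$ tend to zero on $\{0\le\delta\le s_0/2\}$. Hence $m=0$ there, and $\Lm_1=\Lm_2$ on the ball $\{\delta<s_0/2\}$. \hfill\qed

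\begin{thebibliography}{99}\small
\bibitem{BK} M. Belishev and Y. Kurylev, To the reconstruction of a Riemannian manifold via its spectral data (BC-method), \emph{Comm. Partial Differential Equations} 17 (1992).
\bibitem{BGV} N. Berline, E. Getzler and M. Vergne, \emph{Heat Kernels and Dirac Operators}, Springer, 1992.
\bibitem{BDNW} A. Budhiraja, P. Dupuis, P. Nyquist and G.-J. Wu, Quasistationary distributions and ergodic control problems, arXiv preprint, March 2021.
\bibitem{DT} G. D\'avila and E. Topp, The nonlocal inverse problem of Donsker and Varadhan, arXiv:2011.13295.
\bibitem{DV} M. Donsker and S. R. S. Varadhan, On the principal eigenvalue of second-order elliptic differential operators, \emph{Comm. Pure Appl. Math.} 29 (1976), 595--621.
\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006).
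\bibitem{FI} A. Fursikov and O. Imanuvilov, \emph{Controllability of Evolution Equations}, Seoul National University, 1996.
\bibitem{HLOS} T. Helin, M. Lassas, L. Oksanen and T. Saksala, Correlation based passive imaging with a white noise source, \emph{J. Math. Pures Appl.} 116 (2018).
\bibitem{Hor} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.
\bibitem{IUY} O. Imanuvilov, G. Uhlmann and M. Yamamoto, Partial Cauchy data for general second order elliptic operators in two dimensions, \emph{Publ. Res. Inst. Math. Sci.} 48 (2012).
\bibitem{KKLO} Y. Kian, Y. Kurylev, M. Lassas and L. Oksanen, Unique recovery of lower order coefficients for hyperbolic equations from data on disjoint sets, \emph{J. Differential Equations} 267 (2019).
\bibitem{KL} Y. Kurylev and M. Lassas, Gelf'and inverse problem for a quadratic operator pencil, \emph{J. Funct. Anal.} 176 (2000).
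\bibitem{KOP} Y. Kurylev, L. Oksanen and G. Paternain, Inverse problems for the connection Laplacian, \emph{J. Differential Geom.} 110 (2018).
\bibitem{LLS} M. Lassas, T. Liimatainen and M. Salo, The Poisson embedding approach to the Calder\'on problem, \emph{Math. Ann.} 377 (2020).
\bibitem{LU} M. Lassas and G. Uhlmann, On determining a Riemannian manifold from the Dirichlet-to-Neumann map, \emph{Ann. Sci. \'Ecole Norm. Sup.} 34 (2001).
\bibitem{Loe} R. Loewy, Principal minors and diagonal similarity of matrices, \emph{Linear Algebra Appl.} 78 (1986).
\bibitem{Miz} S. Mizohata, Unicit\'e du prolongement des solutions pour quelques op\'erateurs diff\'erentiels paraboliques, \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A} 31 (1958).
\bibitem{Pem} A. Pemmasani, What the occupation law of a finite Markov chain determines: time reversal and principal minors, arXiv:2611.14587.
\bibitem{Pin} R. Pinsky, \emph{Positive Harmonic Functions and Diffusion}, Cambridge University Press, 1995.
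\bibitem{Tat} D. Tataru, Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem, \emph{Comm. Partial Differential Equations} 20 (1995).
\bibitem{Zwo} M. Zworski, \emph{Semiclassical Analysis}, American Mathematical Society, 2012.
\end{thebibliography}

\end{document}
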